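\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{\bf A Monotone Comparison Proof of the Diffusion Limit\\ of the Nearly Unstable Integer-Valued ARCH Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Barreto-Souza and Chan that the normalized Nearly Unstable INteger-valued ARCH (NU-INARCH) process converges weakly, in the Skorokhod topology, to a Cox-Ingersoll-Ross diffusion. The cumulative counts are generated from one Poisson process by iterating non-decreasing maps. An induction then traps them between a slightly delayed and a slightly advanced copy of the integrated diffusion. The only limit theorem needed is Donsker's theorem for the Poisson process. No generator, moment bound, tightness criterion or uniqueness theorem is used. The argument also covers the exact unit root, and the limiting law of the conditional least squares estimator is recovered from it.
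\end{abstract}

{\it \textbf{Keywords}:} Count time series; Coupling; Cox-Ingersoll-Ross diffusion; Monotone recursion; Random time change.

\section{Introduction}\label{intro}

Autoregressions whose coefficient tends to one with the sample size go back to \cite{chanwei1987} and \cite{phi1987}, and a version for counts based on thinning was studied by \cite{ispetal2003}. The Poisson version, called the NU-INARCH process, is due to \cite{barcha2021}. It is the Markov chain with transitions
\[
X^{(n)}_k\,|\,X^{(n)}_{k-1}\sim\mbox{Poisson}\big(\beta+\alpha_nX^{(n)}_{k-1}\big),\qquad \alpha_n=1-\gamma_n/n.
\]
Their main result (Theorem 2.3 there) states that $X^{(n)}_{\floor{nt}}/n$ converges weakly to the Cox-Ingersoll-Ross (CIR) diffusion \citep{coxetal1985}.

The chain is a Galton-Watson process with Poisson offspring and Poisson immigration, and limits of this kind have been proved in three main ways. The first is to show that the generators converge and to invoke the semigroup approximation theory of \cite{ethkur1986}. This is the method of \cite{weiwin1989}, \cite{sri1994}, and \cite{barcha2021}; a concise version with exponential test functions is given by \cite{li2006}. The second is to verify conditions on two conditional moments and on the jumps, and to invoke a general diffusion approximation theorem together with uniqueness for the limiting equation; see \cite{isp2008}, \cite{barcetal2021} and, for a class of affine models containing the present one, \cite{annetal2026}. In both cases, tightness and the identification of the limit are left to the general theorem.

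The third way, which is the closest to this paper, is by random time change \citep[Chapter 6]{ethkur1986}. \cite{cabetal2013} view the cumulative population of a branching process with immigration as an Euler scheme for an equation $c'=f\circ c+g$ with irregular $f$. They prove uniqueness for this equation and for an associated integral inequality, in particular when $g$ is strictly increasing. They then prove a stability theorem under that uniqueness hypothesis, and deduce limit theorems that allow jumps and explosion. For the integrated CIR process, well-posedness and stability of such equations are also studied by \cite{mcc2021}. The time-change equation, its discrete analogue, and the importance of strict increase in time are all taken from these works.

Our goal is to show that, for the NU-INARCH process, a single induction can replace the uniqueness and stability theory. The recursion for the cumulative counts preserves order. Since $\beta>0$, a small advance in time makes the integrated diffusion a supersolution of this recursion, and a small delay makes it a subsolution. The resulting pair of inequalities bounds the discrete process, proves that it converges, and identifies its limit, all at once. This direct comparison is the contribution of the paper. It is an instance of the familiar principle that monotone consistent schemes converge \citep{barsou1991}, although no theorem about such schemes is needed.

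The remaining sections are as follows. Section \ref{sec:fluct} contains the model and the complete proof of the fluctuation theorem. Section \ref{sec:cls} applies it to the conditional least squares (CLS) estimator and the unit root test. The scope of the method is discussed in Section \ref{sec:disc}.

\section{Poisson Representation and the Fluctuation Theorem}\label{sec:fluct}

In this section, we recall the model, build it from a Poisson process, and prove its convergence. We write $\mathbb N_0=\{0,1,2,\ldots\}$.

\begin{definition}\label{def:model}
Let $\beta>0$, $\kappa\in\mathbb N_0$, and $\alpha_n=1-\gamma_n/n$, where $\gamma_n\to\gamma\in\mathbb R$. The NU-INARCH process $\{X^{(n)}_k\}_{k\in\mathbb N_0}$ starts at $X^{(n)}_0=\kappa$ and, given $X^{(n)}_0,\ldots,X^{(n)}_{k-1}$, the count $X^{(n)}_k$ is Poisson with mean $\beta+\alpha_nX^{(n)}_{k-1}$.
\end{definition}

\begin{remark}
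\cite{barcha2021} assume $\gamma>0$; the sign of $\gamma$ plays no role below. Since $\alpha_n\to1$, we always take $n$ so large that $\alpha_n\geq0$.
\end{remark}

The next proposition is a form of the discrete Lamperti transformation of \citet[Section 1.1]{cabetal2013}, in which one Poisson process supplies both the offspring and the immigrants.

\begin{proposition}\label{prop:rep}
Let $N$ be a Poisson process with unit rate, and define
\begin{equation}\label{rec}
S_0=0,\qquad S_{k+1}=\kappa+N(\beta k+\alpha_nS_k),\quad k\in\mathbb N_0.
\end{equation}
Then $X^{(n)}_k=S_{k+1}-S_k$, $k\in\mathbb N_0$, is an NU-INARCH process.
\end{proposition}

\begin{proof}
Put $\Lambda_k=\beta k+\alpha_nS_k$. Then $\Lambda_0=0$, $X^{(n)}_0=\kappa$ and, for $k\geq1$,
\[
\Lambda_k-\Lambda_{k-1}=\beta+\alpha_nX^{(n)}_{k-1},\qquad X^{(n)}_k=N(\Lambda_k)-N(\Lambda_{k-1}).
\]
Fix $x_0=\kappa$ and $x_1,\ldots,x_p\in\mathbb N_0$. The event $\{X^{(n)}_1=x_1,\ldots,X^{(n)}_p=x_p\}$ thus says that $N$ has $x_1,\ldots,x_p$ points in the consecutive non-random intervals, starting from $0$, of lengths $\beta+\alpha_nx_0,\ldots,\beta+\alpha_nx_{p-1}$. Its probability is the product of Poisson probabilities required by Definition \ref{def:model}.
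\end{proof}

We will use three textbook facts.
\begin{itemize}
\item[(a)] (Donsker.) For a unit-rate Poisson process $N$, the processes $\{(N(n^2u)-n^2u)/n;\ u\geq0\}$ converge weakly in the Skorokhod topology to a standard Brownian motion \citep[Sections 14 and 16]{bil1999}.
\item[(b)] (Skorokhod.) A weakly convergent sequence of laws on a Polish space and its limit can be realized by random elements that converge almost surely \citep[Theorem 6.7]{bil1999}.
\item[(c)] (Dambis, Dubins and Schwarz.) A continuous local martingale $M$ with $M(0)=0$ can be written as $M(t)=Z(\langle M\rangle_t)$, where $Z$ is a standard Brownian motion on a possibly enlarged probability space \citep[Chapter V, Theorem 1.7]{revyor1999}.
\end{itemize}

Set $\X^{(n)}(t)=X^{(n)}_{\floor{nt}}/n$ for $t\geq0$, and let $D^+[0,\infty)$ be the space of non-negative c\`adl\`ag functions with the Skorokhod topology.

\begin{theorem}\label{mainthm}
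Let $\X$ be the CIR process, that is, a non-negative continuous solution of
\begin{equation}\label{sde}
d\X(t)=(\beta-\gamma\X(t))\,dt+\sqrt{\X(t)}\,dB(t),\qquad \X(0)=0,
\end{equation}
where $B$ is a standard Brownian motion. Then $\X^{(n)}$ converges weakly to $\X$ in $D^+[0,\infty)$. Moreover, these processes can be realized on one probability space so that, almost surely,
\begin{equation}\label{strong}
\lim_{n\to\infty}\ \sup_{0\leq t\leq T}|\X^{(n)}(t)-\X(t)|=0\quad\mbox{for every }T>0.
\end{equation}
\end{theorem}

\begin{proof}
Locally uniform convergence implies Skorokhod convergence, so it is enough to prove (\ref{strong}).

\medskip
\noindent{\it The coupling.} Let $A(t)=\int_0^t\X(v)\,dv$. The stochastic integral in (\ref{sde}) has quadratic variation $A$. By (c), there is a Brownian motion $Z$ such that, almost surely for all $t\geq0$,
\begin{equation}\label{ode}
\X(t)=F(t,A(t)),\qquad\mbox{where}\quad F(t,u)=\beta t-\gamma u+Z(u).
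\end{equation}
By (a) and (b), some probability space carries a copy of $Z$ and unit-rate Poisson processes $N_n$ such that $Z_n(u)=(N_n(n^2u)-n^2u)/n$ tends to $Z(u)$ almost surely. The convergence is locally uniform in $u$ because $Z$ is continuous. We adjoin $\X$ to this space by drawing it from its regular conditional distribution given $Z$. This preserves the law of $(\X,Z)$, and hence (\ref{ode}). Build $X^{(n)}$ from $N_n$ by Proposition \ref{prop:rep}, and fix an outcome for which (\ref{ode}) holds and $Z_n\to Z$. The rest of the proof is deterministic.

\medskip
\noindent{\it The recursion.} The functions
\[
F_n(t,u)=\kappa/n+\beta t-\gamma_nu+Z_n(\alpha_nu+\beta t/n)
\]
converge to the continuous function $F$ uniformly on compact subsets of $[0,\infty)^2$. Omitting $n$ from the notation, put $s_k=S_k/n^2$ and
\[
G_k(u)=u+\frac1nF_n(k/n,u)=\frac{\kappa+N_n(\beta k+\alpha_nn^2u)}{n^2},\qquad u\geq0.
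\]
The last expression shows that $G_k$ is non-decreasing. By (\ref{rec}),
\begin{equation}\label{scheme}
s_0=0,\qquad s_{k+1}=G_k(s_k)\geq0,\qquad X^{(n)}_k/n=n(s_{k+1}-s_k)=F_n(k/n,s_k).
\end{equation}

\medskip
\noindent{\it The comparison.} Fix an integer $T\geq1$. Put $a_j=A(j/n)$ for $j\geq0$ and $a_j=0$ for $j<0$. For $j,k\geq0$, Equation (\ref{ode}) gives $F(k/n,a_j)=\X(j/n)+\beta(k-j)/n$. Therefore
\begin{equation}\label{key}
n\{G_k(a_j)-a_{j+1}\}=\beta\,\frac{k-j}{n}+r_{kj},
\end{equation}
where
\[
r_{kj}=(F_n-F)(k/n,a_j)+n\int_{j/n}^{(j+1)/n}\{\X(j/n)-\X(v)\}\,dv.
\]
On compact sets, $F_n\to F$ uniformly and $\X$ is uniformly continuous. Hence $\epsilon_n=\max_{0\leq j,k\leq2nT}|r_{kj}|\to0$. Let $m=\lceil n\epsilon_n/\beta\rceil$, so that $\beta m/n\geq\epsilon_n$ and $m/n\to0$, and take $n$ so large that $m\leq nT$. Choosing $j=k+m$ and $j=k-m$ in (\ref{key}), we obtain
\begin{align*}
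G_k(a_{k+m})&\leq a_{k+1+m},\qquad 0\leq k\leq nT,\\
G_k(a_{k-m})&\geq a_{k+1-m},\qquad m\leq k\leq nT.
\end{align*}
It follows by induction that
\begin{equation}\label{sandwich}
a_{k-m}\leq s_k\leq a_{k+m},\qquad 0\leq k\leq nT.
\end{equation}
Indeed, the upper bound holds for $k=0$, and if it holds for $k$, then $s_{k+1}=G_k(s_k)\leq G_k(a_{k+m})\leq a_{k+1+m}$. The lower bound holds for $k\leq m$, where $a_{k-m}=0$, and if it holds for some $k\geq m$, then $s_{k+1}=G_k(s_k)\geq G_k(a_{k-m})\geq a_{k+1-m}$.

Since $A'=\X$, the inequalities (\ref{sandwich}) give
\begin{equation}\label{bound}
\sup_{0\leq t\leq T}|s_{\floor{nt}}-A(t)|\leq\frac{m+1}{n}\max_{0\leq v\leq2T}\X(v)\longrightarrow0.
\end{equation}
By (\ref{scheme}) and (\ref{ode}), we conclude that
\[
\X^{(n)}(t)=F_n\big(\floor{nt}/n,\,s_{\floor{nt}}\big)\longrightarrow F(t,A(t))=\X(t)
\]
uniformly on $[0,T]$.
\end{proof}

\begin{remark}
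The proof works for every $\beta>0$, whether or not $\X$ returns to zero. It also applies to any non-negative weak solution of (\ref{sde}), so uniqueness in law for that equation comes out as a consequence.
\end{remark}

\section{Conditional Least Squares and the Unit Root Test}\label{sec:cls}

In this section, we recover the second limit theorem of \citet[Theorem 3.3]{barcha2021}. We work on the probability space of (\ref{strong}) and write $X_k$ for $X^{(n)}_k$. All sums run over $2\leq k\leq n$. For known $\beta$, the CLS estimator of $\alpha_n$ is
\[
\widehat\alpha_n=\frac{\sum X_{k-1}(X_k-\beta)}{\sum X_{k-1}^2},
\]
with an arbitrary value when the denominator vanishes. We use summation by parts, as is customary in unit root theory \citep{phi1987}, so no convergence theorem for stochastic integrals is required. We only need the limit of the squared increments.

\begin{lemma}\label{lem:qv}
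As $n\to\infty$, $n^{-2}\sum(X_k-X_{k-1})^2\to A(1)$ in probability.
\end{lemma}

\begin{proof}
Let $\lambda_k=\beta+\alpha_nX_{k-1}$, $W_k=X_k-\lambda_k$, and let $I_k$ be the indicator of $\{\lambda_k\leq n^{5/4}\}$. In the natural filtration of the counts, the variables $I_k(W_k^2-\lambda_k)$ are martingale differences with conditional variances $I_k(\lambda_k+2\lambda_k^2)\leq3n^{5/2}$. Hence $n^{-2}\sum I_k(W_k^2-\lambda_k)$ has second moment at most $3n^{-1/2}$. By (\ref{strong}), almost surely $I_2=\cdots=I_n=1$ for large $n$, and $n^{-2}\sum\lambda_k\to A(1)$. Thus $n^{-2}\sum W_k^2\to A(1)$ in probability.

Finally, $X_k-X_{k-1}-W_k=\beta-\gamma_nX_{k-1}/n$ is almost surely bounded, uniformly in $n$ and $k\leq n$. So the Euclidean norms of the vectors $((X_k-X_{k-1})/n)_{k=2}^n$ and $(W_k/n)_{k=2}^n$ differ by $\mathcal O(n^{-1/2})$.
\end{proof}

\begin{theorem}\label{thm:cls}
With $\X$ and $B$ as in (\ref{sde}), as $n\to\infty$,
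\[
n(\widehat\alpha_n-\alpha_n)\stackrel{d}{\longrightarrow}\frac{\int_0^1\X(t)^{3/2}\,dB(t)}{\int_0^1\X(t)^2\,dt}.
\]
\end{theorem}

\begin{proof}
The denominator is positive, because $\X\equiv0$ on $[0,1]$ would give $\X(1)=\beta$ in (\ref{ode}). Summation by parts, (\ref{strong}), and Lemma \ref{lem:qv} yield
\begin{align*}
n(\widehat\alpha_n-1)&=\frac{n^{-2}\left\{X_n^2-X_1^2-\sum(X_k-X_{k-1})^2-2\beta\sum X_{k-1}\right\}}{2n^{-3}\sum X_{k-1}^2}\\
&\stackrel{p}{\longrightarrow}\frac{\X(1)^2-(1+2\beta)A(1)}{2\int_0^1\X(t)^2\,dt}.
\end{align*}
The limit is a function of $\X$ alone, so its law can be computed on the space carrying $B$. There, It\^o's formula gives
\[
\X(1)^2-(1+2\beta)A(1)=2\int_0^1\X(t)^{3/2}\,dB(t)-2\gamma\int_0^1\X(t)^2\,dt.
\]
Adding $n(1-\alpha_n)=\gamma_n\to\gamma$ completes the proof.
\end{proof}

\begin{remark}
The choice $\gamma_n\equiv0$ is allowed. It gives directly the null distribution of the unit root statistic $n(\widehat\alpha_n-1)$, which \cite{barcha2021} approach by letting $\gamma\to0$ in the limiting law.
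\end{remark}

\section{Discussion and Future Research}\label{sec:disc}

The diffusion limit of the NU-INARCH process was reduced to Donsker's theorem by the inequalities (\ref{sandwich}). Section \ref{sec:fluct} uses only that $N$ is non-decreasing, has stationary independent increments, and satisfies (a). One may therefore replace it by any integer-valued non-decreasing L\'evy process with $E(N(1))=1$ and $\mbox{Var}(N(1))=\sigma^2<\infty$. With $\sigma Z$ in place of $Z$, the same proof gives (\ref{sde}) with diffusion coefficient $\sigma\sqrt{\X(t)}$. This covers negative binomial counts whose conditional variance is proportional to their conditional mean.

The comparison relies on $\beta>0$ and on the continuity of $Z$, so it does not replace the theory of \cite{cabetal2013} for limits with jumps or without immigration. Two questions are left for future work: the rate of convergence that can be obtained from the explicit bound (\ref{bound}), and the extension of the comparison to INGARCH models of higher order.

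\begin{thebibliography}{99}

\bibitem[Anne et al.(2026)]{annetal2026}
Anne, G., Lu, Y., Yu, X. and Zhou, X. (2026). Near-unit-root theory for affine processes. arXiv:2605.27859.

\bibitem[Barczy et al.(2021)]{barcetal2021}
Barczy, M., Bezd\'any, D. and Pap, G. (2021). A note on asymptotic behavior of critical Galton-Watson processes with immigration. {\it Involve} {\bf 14}, 871--891.

\bibitem[Barles and Souganidis(1991)]{barsou1991}
Barles, G. and Souganidis, P.E. (1991). Convergence of approximation schemes for fully nonlinear second order equations. {\it Asymptotic Analysis} {\bf 4}, 271--283.

\bibitem[Barreto-Souza and Chan(2021)]{barcha2021}
Barreto-Souza, W. and Chan, N.H. (2021). Nearly unstable integer-valued ARCH process and unit root testing. arXiv:2107.07963. Published in {\it Scandinavian Journal of Statistics} {\bf 51} (2024). References here are to the arXiv version.

\bibitem[Billingsley(1999)]{bil1999}
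Billingsley, P. (1999). {\it Convergence of Probability Measures}, 2nd ed. Wiley, New York.

\bibitem[Caballero et al.(2013)]{cabetal2013}
Caballero, M.E., P\'erez Garmendia, J.L. and Uribe Bravo, G. (2013). A Lamperti-type representation of continuous-state branching processes with immigration. {\it Annals of Probability} {\bf 41}, 1585--1627.

\bibitem[Chan and Wei(1987)]{chanwei1987}
Chan, N.H. and Wei, C.Z. (1987). Asymptotic inference for nearly nonstationary AR(1) processes. {\it Annals of Statistics} {\bf 15}, 1050--1063.

\bibitem[Cox et al.(1985)]{coxetal1985}
Cox, J.C., Ingersoll, J.E. and Ross, S.A. (1985). A theory of the term structure of interest rates. {\it Econometrica} {\bf 53}, 385--407.

\bibitem[Ethier and Kurtz(1986)]{ethkur1986}
Ethier, S.N. and Kurtz, T.G. (1986). {\it Markov Processes: Characterization and Convergence}. Wiley, New York.

\bibitem[Isp\'any(2008)]{isp2008}
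Isp\'any, M. (2008). Limit theorems for normalized nearly critical branching processes with immigration. {\it Publicationes Mathematicae Debrecen} {\bf 72}, 17--34.

\bibitem[Isp\'any et al.(2003)]{ispetal2003}
Isp\'any, M., Pap, G. and van Zuijlen, M.C.A. (2003). Asymptotic inference for nearly unstable INAR(1) models. {\it Journal of Applied Probability} {\bf 40}, 750--765.

\bibitem[Li(2006)]{li2006}
Li, Z. (2006). A limit theorem of discrete Galton-Watson branching processes with immigration. {\it Journal of Applied Probability} {\bf 43}, 289--295.

\bibitem[McCrickerd(2021)]{mcc2021}
McCrickerd, R. (2021). {\it On Spatially Irregular Ordinary Differential Equations and a Pathwise Volatility Modelling Framework}. PhD thesis, Imperial College London.

\bibitem[Phillips(1987)]{phi1987}
Phillips, P.C.B. (1987). Towards a unified asymptotic theory for autoregression. {\it Biometrika} {\bf 74}, 535--547.

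\bibitem[Revuz and Yor(1999)]{revyor1999}
Revuz, D. and Yor, M. (1999). {\it Continuous Martingales and Brownian Motion}, 3rd ed. Springer, Berlin.

\bibitem[Sriram(1994)]{sri1994}
Sriram, T.N. (1994). Invalidity of bootstrap for critical branching processes with immigration. {\it Annals of Statistics} {\bf 22}, 1013--1023.

\bibitem[Wei and Winnicki(1989)]{weiwin1989}
Wei, C.Z. and Winnicki, J. (1989). Some asymptotic results for the branching process with immigration. {\it Stochastic Processes and their Applications} {\bf 31}, 261--282.

\end{thebibliography}

\end{document}
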